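\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A dimension threshold for the GenCol algorithm\\ with nearest-neighbour mutations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Genetic Column Generation (GenCol) solves two-marginal optimal transport problems exactly if a mutation may move a point to any site. In its first version, points moved only to neighbouring sites of a grid. We determine when this local rule suffices, for the quadratic cost and arbitrary positive marginals on a cubic grid. On the line it is exact. In the plane it is not, but with eight neighbours its worst-case error tends to zero with the mesh size, whereas with four neighbours it does not. From dimension three on, every fixed stencil fails: for mutations of range $R$ the worst-case error is of exact order $1/R$, however fine the grid. The planar result rests on a rigidity theorem for pairs of functions which are Legendre conjugate only along finitely many directions. The counterexamples come from pairs of polar polytopes.
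\end{abstract}

\section{Introduction}

Optimal plans are sparse, so large transport problems can be attacked by solving a sequence of small linear programs. The difficulty is to decide which configurations to add next. A natural choice is to look only near the support of the current plan. For regular maps between convex domains in the continuum nothing is lost, because a locally convex potential is convex (see \cite[Section 3.1]{Sch}). On a grid, however, a bounded neighbourhood contains only finitely many directions, and convexity along these does not imply convexity. Obstructions of this kind are known to survive mesh refinement \cite{CL}.

The GenCol algorithm was introduced by Friesecke, Schulz and V\"ogler \cite{FSV}, for Coulomb problems, with just such a rule: a child arises from an active configuration by moving one entry to a neighbouring site. In the later version \cite{FP1} the entry may move anywhere. For that version, Friesecke and Penka \cite{FP2} proved convergence to an exact solution in the two-marginal case. Their proof uses that every configuration is then a child, so for marginals on $\ell$ points there are $\ell^2$ candidates. The original rule has only $O(\ell)$. Does it still find the optimum, at least in the limit of fine grids?

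In this paper we answer this question for the quadratic cost on a grid of mesh size $h$ in $[-1,1]^d$. Suppose that entries move by at most $R$ sites in each coordinate. The worst-case excess cost of the final plan behaves as follows.
\begin{itemize}
\item For $d=1$ it is zero, as expected from classical theory.
\item For $d=2$ it tends to zero as $h\to0$, already for $R=1$ and uniformly over all positive marginals. It is at least $h/(28R)$ if $Rh\le 1/7$.
\item For $d\ge3$ it lies between $1/(192R)$ and $4d/R$ if $Rh\le1/12$.
\end{itemize}
We also characterize all planar stencils for which the error vanishes in the limit. The plane is special for two reasons. First, GenCol mutates \emph{both} entries, so it tests both the Hessian of a potential and its inverse. For $2\times2$ matrices these two incomplete tests add up to a complete one. Second, every planar convex body can be entered from one of its extreme points along one of eight fixed directions. Both facts fail in dimension three, and each failure yields a counterexample.

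The closest earlier work is Schmitzer's theory of shielding neighbourhoods \cite{Sch}. These certify exact optimality in any dimension, but they are adapted to the current plan and can be large where it jumps. Oberman and Ruan \cite{OR} enlarge the support by a fixed number of grid neighbours inside a multiscale scheme, and note that their justification is not rigorous as $h\to0$. Recently, pricing by moving one endpoint to nearby sites was shown to give an error bound under an additional geometric condition \cite[Proposition 2.2]{Mu}. Asymptotic suboptimality of a different local method, domain decomposition, is studied in \cite{BMS}. We know of no earlier convergence theorem or sharp error bound for a fixed stencil in dimension $d\ge2$ without such conditions.

Our planar proof is by compactness and gives no rate. Let us also point out that for the quadratic cost on grids all dual constraints can be checked in linear time by fast $c$-transforms \cite{JL,Deb}. Our aim is not a faster solver for this cost, but to find out what local search can guarantee in the basic model case.

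\section{Directional convexity}

Let $Q=[-1,1]^d$. A \emph{stencil} is a finite set $S=-S\subset\Z^d$ containing the unit vectors $e_1,\dots,e_d$. For an integer $R\ge1$ we put $S_R=\{v\in\Z^d:|v|_\infty\le R\}$. A planar stencil is \emph{balanced} if it meets all four open quadrants. Thus the eight-neighbour stencil $S_1$ is balanced, and $\{\pm e_1,\pm e_2\}$ is not.

For functions $\varphi,\psi$ we always write
\[
g(x,y)=\varphi(x)+\psi(y)-x\cdot y .
\]

\begin{dfn}\label{D:conj}
Lipschitz functions $\varphi,\psi\colon Q\to\R$ are \emph{$S$-conjugate} if there is a compact set $\Gamma\subset Q\times Q$, with both projections equal to $Q$, such that for all $(x,y)\in\Gamma$, $v\in S$ and $t\in\R$
\begin{equation}\label{eq:conj}
g(x,y)=0,\qquad g(x+tv,y)\ge0,\qquad g(x,y+tv)\ge0,
\end{equation}
whenever the arguments lie in $Q$.
\end{dfn}

Such functions have a supporting line at every point of every segment parallel to a vector of $S$. Hence they are convex along these segments, that is, directionally convex in the sense of \cite{Mat}. Moreover, if $(x,y)\in\Gamma$ and $\varphi$ is differentiable at $x\in\inte Q$, then $y=\nabla\varphi(x)$, and likewise for $\psi$.

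We will need the following known results.

\begin{thm}\label{T:BV}
Let $O\subset\R^d$ be open and bounded and $F\in BV_{\rm loc}(O;\R^d)$. Write $DF=A\,dx+B\,|D^sF|$ for the decomposition into absolutely continuous and singular parts.
\begin{enumerate}
\item[(a)] {\rm(Alberti \cite{Alb})} The matrix $B$ has rank one $|D^sF|$-almost everywhere.
\item[(b)] {\rm(see \cite[Section 6.6]{EG})} For each $\varepsilon>0$ there is a $C^1$ map $T$ with $T=F$ and $DT=A$ outside a subset of $O$ of measure at most $\varepsilon$.
\end{enumerate}
\end{thm}

\begin{thm}[see {\cite[Theorems 25.5 and 25.6]{Roc}}]\label{T:Roc}
Let $\varphi\colon\R^d\to\R$ be convex. Then $\nabla\varphi$ is continuous on the set where it exists, and every extreme point of $\partial\varphi(x)$ is a limit of gradients $\nabla\varphi(x_k)$ with $x_k\to x$.
\end{thm}

\section{GenCol with local mutations}

Let $n\ge1$ be an integer, $h=1/n$, $X=Y=Q\cap h\Z^d$, $\ell=|X|$, and $c(x,y)=\frac12|x-y|^2$. The marginals $\mu_1,\mu_2$ are probability measures which give positive mass to every grid point. The \emph{children} of a configuration $(x,y)$ are those pairs
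\begin{equation}\label{eq:child}
(x+hv,y),\qquad (x,y+hv),\qquad v\in S,
\end{equation}
which lie in $X\times Y$. For a plan $\gamma$, let $N(\gamma)$ consist of the points of $\supp\gamma$ and their children.

The \emph{reduced problem} on $\Omega\subset X\times Y$ is to minimize $\langle c,\gamma\rangle$ over the plans with marginals $\mu_1,\mu_2$ and support in $\Omega$. We write its dual variables as $u_1=\frac12|x|^2-\varphi$ and $u_2=\frac12|y|^2-\psi$, so that $g=c-u_1-u_2$. By LP duality, a plan $\gamma$ supported in $\Omega$ solves the reduced problem if and only if some $g$ of this form vanishes on $\supp\gamma$ and is nonnegative on $\Omega$. For every plan $\tilde\gamma$ with the same marginals we then have
\begin{equation}\label{eq:gap}
\langle c,\gamma\rangle-\langle c,\tilde\gamma\rangle=-\langle g,\tilde\gamma\rangle\le-\min_{X\times Y}g .
\end{equation}

Algorithm \ref{A} is the algorithm of \cite{FP2} with the search rule \eqref{eq:child}. As in \cite{FP2}, the LP solver returns an extreme plan, which has at most $2\ell-1$ support points, and keeps the previous plan as long as it is optimal.

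\begin{algorithm}
\caption{GenCol with stencil $S$}\label{A}
\begin{algorithmic}[1]
\Require $\beta\ge2$; a set $\Omega$ with $|\Omega|\le2\beta\ell$ which supports a plan
\Loop
\State Solve the reduced problem on $\Omega$ and its dual, obtaining $\gamma$ and $g$
\State Test the children of $\supp\gamma$ in uniformly random order
\State Add the first child with $g<0$ to $\Omega$; if there is none, \textbf{return} $\gamma$
\State If $|\Omega|>2\beta\ell$, delete the element of $\Omega\setminus\supp\gamma$ added earliest
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{dfn}
A plan $\gamma$ is \emph{$S$-stationary} if it solves the reduced problem on $N(\gamma)$. A pair $(\varphi,\psi)$ with $g=0$ on $\supp\gamma$ and $g\ge0$ on $N(\gamma)$ is a \emph{certificate} for $\gamma$. The \emph{worst-case error} is
\[
E_d(S,n)=\sup\Bigl(\langle c,\gamma\rangle-\min_{\tilde\gamma\in\Pi(\mu_1,\mu_2)}\langle c,\tilde\gamma\rangle\Bigr),
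\]
where $\Pi(\mu_1,\mu_2)$ is the set of all plans, and the supremum is over all positive marginals and all $S$-stationary $\gamma\in\Pi(\mu_1,\mu_2)$.
\end{dfn}

The next lemma justifies this name. Its first part adapts the argument of \cite[Section 6.1]{FP2}.

\begin{lma}\label{L:alg}
With probability 1, the plan in Algorithm \ref{A} changes finitely often and the final plan is $S$-stationary. Conversely, for every $S$-stationary plan there is an initial set $\Omega$ for which the final plan has the same cost.
\end{lma}

\begin{proof}
Each change lowers the cost, and there are finitely many extreme plans. Suppose the current plan $\gamma$ is not stationary, and let $\tilde\gamma$ be a cheaper extreme plan supported in $N(\gamma)$. As long as the plan remains $\gamma$, \eqref{eq:gap} shows that $\supp\tilde\gamma$ contains a child with $g<0$. This child is not in $\Omega$, and it is tested first with probability at least $\ell^{-2}$. If this happened in $2\ell$ consecutive iterations, none of the added children would be deleted meanwhile, since together with $\supp\gamma$ they make up fewer than $4\ell$ points. They would thus be $2\ell$ distinct points of $\supp\tilde\gamma$, which is impossible. So from every state with plan $\gamma$, the plan changes within $2\ell$ iterations with probability at least $\ell^{-4\ell}$. This proves the first claim.

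Now let $\gamma$ be stationary, and let $\gamma'$ be an extreme plan with $\supp\gamma'\subset\supp\gamma$. It has the same cost and the same certificate. Starting from $\Omega=\supp\gamma'$, the set $\Omega$ stays in $N(\gamma')$ and the plan never changes.
\end{proof}

\begin{lma}\label{L:lines}
Let $(\varphi,\psi)$ be a certificate for $\gamma$. Then $\varphi$ and $\psi$ are $1$-Lipschitz for the norm $|\cdot|_1$. For $(x,y)\in\supp\gamma$, $v\in S$ and $k\in\Z$ we have $g(x+khv,y)\ge0$ and $g(x,y+khv)\ge0$ whenever the arguments lie in the grid.
\end{lma}

\begin{proof}
Every $x$ occurs in some $(x,y)\in\supp\gamma$, and then $\varphi(x\pm hv)-\varphi(x)\ge\pm hv\cdot y$. Taking $v=e_i$ at both ends of a grid edge gives the Lipschitz bound. Adding the two inequalities shows that $\varphi$ has nonnegative second differences in direction $v$. So for $(x,y)\in\supp\gamma$ the sequence $k\mapsto g(x+khv,y)$ is convex. It has a local minimum, equal to zero, at $k=0$. The same argument applies to $\psi$.
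\end{proof}

\begin{cor}\label{C:upper}
We have $E_1(S,n)=0$, and $E_d(S_R,n)\le4d/R$ for all $d$, $R$ and $n$.
\end{cor}

\begin{proof}
Given $(x',y)\in X\times Y$, choose $x$ with $(x,y)\in\supp\gamma$. If $d=1$ or $x'=x$, then $g(x',y)\ge0$ by Lemma \ref{L:lines}. Otherwise let $m=(x'-x)/h$ and $k=\lceil|m|_\infty/R\rceil$, and obtain $v\in S_R$ by rounding the coordinates of $m/k$ towards zero. Then $x+khv\in X$ and $|x'-x-khv|_\infty\le(k-1)h\le2/R$. Since $g(\cdot,y)$ is $2$-Lipschitz for $|\cdot|_1$, Lemma \ref{L:lines} gives $g(x',y)\ge-4d/R$. Now use \eqref{eq:gap}.
\end{proof}

\section{Convergence in the plane}

The main step is to show that in the plane, conjugacy along a balanced stencil implies Young's inequality everywhere. A similar dimension threshold is known for a single function under a homogeneity assumption: finite, separately convex, positively homogeneous functions are convex on $\R^2$, but not in higher dimensions \cite{DM}. Here there is no homogeneity, and the rigidity comes from the interplay of two functions.

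\begin{thm}\label{T:rigid}
Let $d=2$ and let $S$ be balanced. If $\varphi$ and $\psi$ are $S$-conjugate, then they are convex and $\varphi(x)+\psi(y)\ge x\cdot y$ for all $x,y\in Q$.
\end{thm}

\begin{proof}
\emph{Step 1: $\varphi$ and $\psi$ are convex.}
For $v\in S$, the distribution $\partial_v^2\varphi$ is a nonnegative measure on $\inte Q$. The second derivatives along $e_1$, $e_2$ and one oblique direction determine the Hessian, so $\nabla\varphi\in BV_{\rm loc}$. By Theorem \ref{T:BV}(a), the density of the singular part of $D^2\varphi$ has rank one. It is symmetric with nonnegative diagonal, and hence positive semidefinite. The density $A=(a_{ij})$ of the absolutely continuous part is symmetric, and after a change on a null set
\begin{equation}\label{eq:A}
v\cdot A(x)v\ge0\qquad\text{for all $x$ and all }v\in S.
\end{equation}
The same holds for the corresponding density $\tilde A$ of $D^2\psi$. It remains to show that $\det A\ge0$ almost everywhere.

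Suppose not. By Theorem \ref{T:BV}(b) there are a $C^1$ map $T$ and a compact set $Z\subset\inte Q$ of positive measure on which $\varphi$ is differentiable, $\nabla\varphi=T$, $DT=A$ and $\det A<0$. After shrinking $Z$, the map $T$ is a diffeomorphism near $Z$. We have $(x,T(x))\in\Gamma$ for $x\in Z$, so $T(Z)$ is a subset of $Q$, and it has positive measure. Theorem \ref{T:BV}(b) now gives a $C^1$ map $\tilde T$ and a set $Z'\subset T(Z)\cap\inte Q$ of positive measure on which $\psi$ is differentiable, $\nabla\psi=\tilde T$ and $D\tilde T=\tilde A$. For $y\in Z'$ we have $(T^{-1}(y),y)\in\Gamma$, and therefore $\tilde T(y)=T^{-1}(y)$. At a density point $y=T(x)\in Z'$ it follows that
\[
\tilde A(y)=A(x)^{-1}=\frac1{\det A}\begin{pmatrix}a_{22}&-a_{12}\\-a_{12}&a_{11}\end{pmatrix}.
\]
Both $A$ and $\tilde A$ have nonnegative diagonal and $\det A<0$, so $a_{11}=a_{22}=0$. Then \eqref{eq:A} reads $a_{12}v_1v_2\ge0$ for all $v\in S$. As $S$ is balanced, $a_{12}=0$, which contradicts $\det A<0$. Thus $\varphi$ is convex, and by symmetry so is $\psi$.

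This does not finish the proof. At a kink $x$ of $\varphi$, the conditions \eqref{eq:conj} do not force $y$ to be a subgradient, and an open set of points $y$ might be paired with kinks.

\medskip\noindent\emph{Step 2: removing the boundary.}
Let $W$ be the group generated by the reflections in the sides of $Q$. Let $f\colon\R^2\to Q$ be the folding map, defined by $f(wx)=x$ for $x\in Q$ and $w\in W$. It is $1$-Lipschitz. Extend $u_1=\frac12|x|^2-\varphi$ and $u_2=\frac12|y|^2-\psi$ to $\R^2$ as $u_i\circ f$, and extend $\varphi,\psi,g$ accordingly. Since $g=c-u_1-u_2$,
\begin{equation}\label{eq:fold}
g(wx,wy)=g(x,y)\ge g(f(x),f(y))\qquad(x,y\in\R^2,\ w\in W).
\end{equation}
In particular $g$ vanishes on the closed set $\hat\Gamma=\{(wx,wy):(x,y)\in\Gamma,\ w\in W\}$.

Let $\varphi$ be differentiable at $x\in\inte Q$, and put $y=\nabla\varphi(x)$. Then $(x,y)\in\Gamma$, and $g(\cdot,y)\ge0$ on $Q$ by Step 1. By \eqref{eq:fold}, $g(\cdot,wy)\ge0$ on all of $\R^2$, with equality at $wx$. So the continuous function $\varphi$ has a global supporting plane, of slope $wy$, at each of the densely many points $wx$. Hence $\varphi$ is convex on $\R^2$, and similarly so is $\psi$. Since $\hat\Gamma$ is closed, Theorem \ref{T:Roc} also gives
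\begin{equation}\label{eq:ext}
(x,z)\in\hat\Gamma\qquad\text{for all $x\in\R^2$ and all extreme points $z$ of $\partial\varphi(x)$.}
\end{equation}

Call a direction $e$ \emph{blocked} at $(x,z)\in\hat\Gamma$ if $g(x,z+te)\ge0$ for all small $t>0$. We claim that
\begin{equation}\label{eq:block}
\text{$\pm e_1$, $\pm e_2$ and some direction in each open quadrant are blocked.}
\end{equation}
The linear parts of the elements of $W$ permute the half-axes and the open quadrants, so we may assume $(x,z)\in\Gamma$. Fix a half-axis or an open quadrant. There is a matrix $\sigma=\diag(\pm1,\pm1)$ such that, for each $e$ in it, $f(z+te)=z+t\sigma e$ for small $t>0$. As $S$ is balanced, we can choose such an $e$ with $\sigma e\in S$. Then $g(x,z+te)\ge g(x,z+t\sigma e)\ge0$ by \eqref{eq:fold} and \eqref{eq:conj}.

\medskip\noindent\emph{Step 3: $\psi$ is the Legendre transform of $\varphi$.}
Since $\varphi-\frac12|x|^2$ is bounded, the Legendre transform $\varphi^*$ is finite on $\R^2$. Every $y$ satisfies $g(x,y)=0$ for some $x$, so $\psi\le\varphi^*$. We have to show that the open set $U=\{\psi<\varphi^*\}$ is empty.

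Let $y\in U$, choose $x\in\partial\varphi^*(y)$, and put $D=\partial\varphi(x)$. This is a compact convex set containing $y$. On $D$ the convex function $g(x,\cdot)$ equals $\psi-\varphi^*\le0$. It is negative at $y$, and therefore on the whole relative interior of $D$. By \eqref{eq:ext} it vanishes at the extreme points. So $D$ is not a point, and a direction leading from an extreme point $z$ into the relative interior of $D$ is not blocked at $(x,z)$.

Suppose $D$ is two-dimensional, and let $H$ be the smallest axis-parallel rectangle containing it. If an extreme point $z$ is not a corner of $H$, then one coordinate of $z$ lies strictly between the minimum and the maximum of that coordinate on $D$. An axis-parallel line through $z$ then meets $\inte D$, contradicting \eqref{eq:block}. So $D$ is the convex hull of three or four corners of $H$. At one of these corners a whole open quadrant of directions leads into $\inte D$, which again contradicts \eqref{eq:block}.

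Thus $D$ is a segment. Let $z$ be either endpoint. We claim that $C=\partial\varphi^*(z)$ has nonempty interior. We have $x\in C$. Also $\partial\psi(z)\subset C$, because $\psi\le\varphi^*$ with equality at $z$. Since the axis directions are blocked, the directional derivatives of $\psi$ satisfy
\[
\max_{x'\in\partial\psi(z)}x'\cdot e=\psi'(z;e)\ge x\cdot e\qquad(e=\pm e_1,\pm e_2).
\]
If $C$ were contained in a line, we could apply this to a coordinate which is injective on that line, and obtain $x\in\partial\psi(z)$. But then $g(x,y)\ge g(x,z)=0$, which is false. This proves the claim.

On the interior of $\partial\varphi^*(z)$ the function $\varphi$ is affine with gradient $z$. These interiors are therefore disjoint for different $z$, and only countably many of them are nonempty. So $U$ is covered by the segments joining pairs of points of a countable set. Being open and of measure zero, $U$ is empty.
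\end{proof}

\begin{thm}\label{T:plane}
Let $S$ be a planar stencil. If $S$ is balanced, then $E_2(S,n)\to0$ as $n\to\infty$. Otherwise $E_2(S,n)\ge2/3$ for all $n$.
\end{thm}

\begin{proof}
Let $S$ be balanced and suppose the claim fails. By \eqref{eq:gap} there are $\varepsilon>0$ and, for infinitely many $n$, stationary plans $\gamma_n$ with certificates $(\varphi_n,\psi_n)$ such that $\min g_n\le-\varepsilon$. Normalize $\varphi_n(0)=0$ and extend both functions to $Q$ with the Lipschitz constant of Lemma \ref{L:lines}. They are uniformly bounded, because $g_n$ has a zero. Along a subsequence they converge uniformly to Lipschitz functions $\varphi,\psi$, and $\supp\gamma_n$ converges in the Hausdorff distance to a compact set $\Gamma$. Both projections of $\Gamma$ equal $Q$, we have $g=0$ on $\Gamma$, and $\min g\le-\varepsilon$.

Let $(x,y)\in\Gamma$ be the limit of $(x_n,y_n)\in\supp\gamma_n$, and let $x+tv\in Q$ with $v\in S$ and $t>0$. Take $0<s<t$ and integers $k_n$ with $k_n/n\to s$. Each coordinate of $x+sv$ for which $v_i\ne0$ lies in $(-1,1)$, so $x_n+k_nv/n$ is a grid point for large $n$. Lemma \ref{L:lines} gives $g(x+sv,y)\ge0$, and we let $s\to t$. The second variable is treated in the same way. So $\varphi$ and $\psi$ are $S$-conjugate, in contradiction to Theorem \ref{T:rigid}.

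If $S$ is not balanced, we may assume after a reflection that $v_1v_2\ge0$ for all $v\in S$. Take uniform marginals and the plan induced by $(x_1,x_2)\mapsto(x_2,x_1)$. For $\varphi=x_1x_2$ and $\psi=y_1y_2$ we get $g=(x_1-y_2)(x_2-y_1)$. This vanishes on the support and equals $h^2v_1v_2\ge0$ at the children. The plan costs $2(n+1)/(3n)$, while the optimal cost is zero.
\end{proof}

\begin{cor}
Let $d=2$, and let positive grid marginals $\mu_1^n,\mu_2^n$ converge weakly to arbitrary probability measures $\mu_1,\mu_2$ on $Q$. Let $\gamma_n$ be the final plan of Algorithm \ref{A} with the eight-neighbour stencil and any initial set. With probability 1, every weak limit point of $(\gamma_n)$ is an optimal plan between $\mu_1$ and $\mu_2$.
\end{cor}

\begin{proof}
Combine Lemma \ref{L:alg} and Theorem \ref{T:plane} with the weak continuity of the Wasserstein distance on the compact set $Q$.
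\end{proof}

\subsubsection*{Remarks.}
\begin{enumerate}
\item With eight neighbours, an extreme plan has fewer than $32\ell$ children.
\item No lower bound on the weights enters. Marginals with empty cells can therefore be handled by mixing in an arbitrarily small uniform background.
\end{enumerate}

\section{The higher-dimensional case}

From dimension three on, the elementary bound of Corollary \ref{C:upper} is sharp up to a constant.

\begin{thm}\label{T:high}
For $d\ge3$, $R\ge1$ and $n\ge12R$,
\[
\frac1{192R}\le E_d(S_R,n)\le\frac{4d}R .
\]
In particular $\liminf_{n\to\infty}E_d(S,n)>0$ for every stencil $S$.
\end{thm}

\subsection{Stationary plans from polar polytopes}

The lower bound exploits the failure of Step 3 above. We use polytopes which cannot be entered from a vertex along the stencil. In the language of convex geometry, no stencil direction illuminates a vertex.

\begin{lma}\label{L:polar}
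Let $K,L\subset\R^d$ be convex polytopes with vertices in $X$ and with $0$ in their interiors, such that
\[
K=\{x:x\cdot y\le\delta\text{ for all }y\in L\}
\]
for some $\delta>0$. Suppose that $p+hv\notin\inte K$ and $q+hv\notin\inte L$ for all vertices $p$ of $K$, all vertices $q$ of $L$ and all $v\in S$. Then $E_d(S,n)\ge\delta/2$.
\end{lma}

\begin{proof}
Throughout, $p$ and $q$ denote vertices of $K$ and $L$. Define
\[
\varphi(x)=\max_qx\cdot q,\qquad
\psi(y)=\max_{x\in X\setminus\inte K}\bigl(x\cdot y-\varphi(x)\bigr),\qquad
m(y)=\max_pp\cdot y-\delta .
\]
By polarity, $\varphi=\delta$ on $\partial K$, $L=\{m\le0\}$ and $\inte L=\{m<0\}$. In particular $\psi\ge m$. Writing $x=tx'$ with $t\ge0$ and $x'\in\partial K$, we find
\begin{equation}\label{eq:t}
x\cdot y-\varphi(x)=t(x'\cdot y-\delta)\le t\,m(y).
\end{equation}
If $x\notin\inte K$, then $g(x,y)\ge0$ by the definition of $\psi$. If $x\in\inte K$ and $y\notin\inte L$, then $t\,m(y)\le m(y)\le\psi(y)$, so again $g(x,y)\ge0$. Hence
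\begin{equation}\label{eq:outside}
g\ge0\quad\text{on }(X\times Y)\setminus(\inte K\times\inte L).
\end{equation}
For $y\in L$, \eqref{eq:t} with $t\ge1$ gives $\psi(y)=m(y)$. So the maximum defining $\psi(y)$ is then attained at a vertex of $K$, and $\psi(q)=0$ for all $q$.

Let $\Gamma$ be the set of all $(x,y)\in X\times Y$ with $g(x,y)=0$ which are of one of the following types:
\begin{enumerate}
\item[(i)] $x$ is a vertex of $K$ or $y$ is a vertex of $L$;
\item[(ii)] $x\notin\inte K$ and $y\notin L$.
\end{enumerate}
Every $x\in X$ and every $y\in Y\cap L$ occurs in a pair of type (i), and every other $y$ occurs in a pair of type (ii). No child of a pair in $\Gamma$ lies in $\inte K\times\inte L$. For type (i) this follows from the hypothesis, and for type (ii) it holds because one entry is kept. By \eqref{eq:outside}, every probability measure with support $\Gamma$ is therefore an $S$-stationary plan between its own marginals, and these are positive.

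Choose $p,q$ with $p\cdot q=\delta$. Both $(0,q)$ and $(p,0)$ belong to $\Gamma$. Give each of them mass $\frac12-\varepsilon$, and spread the remaining mass over the rest of $\Gamma$. Moving the two large masses to $(0,0)$ and $(p,q)$ preserves the marginals and lowers the cost by $(\frac12-\varepsilon)\delta$. Now let $\varepsilon\to0$.
\end{proof}

\subsection{A sharp counterexample}

\begin{proof}[Proof of Theorem \ref{T:high}]
Let first $d=3$, and consider the vectors
\begin{align*}
a_1&=(0,1,3),&a_2&=(-2,0,3),&a_3&=(0,-2,-3),&a_4&=(1,0,-3),\\
b_1&=(-2,1,-1),&b_2&=(4,-2,1),&b_3&=(-2,4,-1),&b_4&=(1,-2,1).
\end{align*}
Each family spans $\R^3$ and sums to zero with the weights $2,1,1,2$. Moreover $a_i\cdot b_j=1$ for all $i\ne j$. So the two convex hulls are mutually polar tetrahedra. Put $M=6R$, $k=\lfloor n/(12R)\rfloor$ and
\[
K=kh\diag(M,M,1)\conv\{a_i\},\qquad L=kh\diag(1,1,M)\conv\{b_j\}.
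\]
The vertices are grid points because $2Mkh\le1$. The polarity relation of Lemma \ref{L:polar} holds with $\delta=Mk^2h^2$, and $k\ge n/(24R)$ gives $\delta\ge1/(96R)$.

Suppose that $v\in S_R$ leads from the $i$-th vertex of $K$ into $\inte K$. Then $(v_1/M,v_2/M,v_3)\cdot b_j<0$ for all $j\ne i$. For $i\in\{1,2\}$ we use $j=3,4$, and for $i\in\{3,4\}$ we use $j=1,2$. This gives, respectively,
\[
s<-v_3<2s\ \text{ with }s=\frac{v_1-2v_2}M,\qquad
s<v_3<2s\ \text{ with }s=\frac{v_2-2v_1}M .
\]
In both cases $s>0$, so $0<|v_3|<2s\le6R/M=1$. This is impossible for an integer.

Suppose that $v\in S_R$ leads from the $j$-th vertex of $L$ into $\inte L$. Then $(v_1,v_2,v_3/M)\cdot a_i<0$ for all $i\ne j$. For $j\in\{2,4\}$ we use $i=1,3$, and for $j\in\{1,3\}$ we use $i=2,4$. This gives, respectively,
\[
v_2<-3v_3/M<2v_2,\qquad v_1<3v_3/M<2v_1 .
\]
So $v_2$ or $v_1$ lies strictly between $0$ and $3R/M=1/2$, which is again impossible. Lemma \ref{L:polar} now yields $E_3(S_R,n)\ge1/(192R)$.

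For $d>3$, take the product of a three-dimensional stationary plan with the identity plan of the uniform measure in the remaining coordinates $x'',y''$. Adding $\frac12|x''|^2$ and $\frac12|y''|^2$ to the certificate adds $\frac12|x''-y''|^2$ to $g$. So the product is stationary, and its error is no smaller. The upper bound is Corollary \ref{C:upper}. The last claim follows because $E_d(S,n)\ge E_d(S_R,n)$ whenever $S\subset S_R$.
\end{proof}

\subsubsection*{Remarks.}
\begin{enumerate}
\item The example does not depend on special weights. As a bipartite graph, the set $\Gamma$ in Lemma \ref{L:polar} is connected: every $x$ is joined to some $q$, and every $q$ is joined to $x=0$. So the marginals of the plans with support $\Gamma$ form an open set.
\item It does not help to mutate both entries at once. For $n\ge48R$ take $k=\lfloor n/(48R)\rfloor$, so that $K\subset\frac14Q$ and $\delta$ is still of order $1/R$. The argument for pairs of type (i) is unchanged. In a pair of type (ii), $x$ maximizes the positively homogeneous function $x\cdot y-\varphi(x)$ with a positive value. Hence $2x\notin X$, so $|x|_\infty>\frac12$ and $x+hv\notin K$.
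\end{enumerate}

\subsection{A counterexample with uniform marginals}

The marginals above are strongly concentrated. But Step 1 also fails in dimension three, and this gives an example with uniform marginals if the target is allowed to be a parallelepiped. Let $M=6R$, and let $A$ be the symmetric integer matrix with
\[
v\cdot Av=\bigl(v_1+Mv_2+\tfrac12M^2v_3\bigr)^2-(v_2+Mv_3)^2+v_3^2 .
\]
It is indefinite and $\det A=-1$. Inverting the triangular substitution shows that $v\cdot A^{-1}v$ is the same form evaluated at $(v_3,-v_2,v_1)$.

Both forms are nonnegative on $S_R$. Indeed, if $v_3\ne0$, the first bracket has modulus at least $11R^2|v_3|$ and the second at most $7R|v_3|$. If $v_3=0\ne v_2$, the first has modulus at least $5R|v_2|$ and the second has modulus $|v_2|$. Otherwise the second bracket vanishes.

Take uniform marginals on $X=Q\cap h\Z^3$ and $Y=AX=AQ\cap h\Z^3$, and the plan induced by $x\mapsto Ax$. For $\varphi=\frac12x\cdot Ax$ and $\psi=\frac12y\cdot A^{-1}y$, the function $g$ vanishes on the support. At the children it equals $\frac12h^2v\cdot Av$ or $\frac12h^2v\cdot A^{-1}v$. So the plan is $S_R$-stationary for every $n$. As $n\to\infty$ it converges to the plan induced by $A$ from the uniform measure on $Q$. That plan is not optimal, because $A$ is not monotone. Hence the error tends to a positive limit.

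\section{Exact convergence}

Finally we show that Theorem \ref{T:plane} cannot be improved to exactness. For exact convergence, the range $R$ must be a fixed fraction of the width of the grid, as it is in \cite{FP2}.

\begin{thm}\label{T:exact}
For $d\ge2$ and $n\ge7R$ we have $E_d(S_R,n)\ge1/(28Rn)$.
\end{thm}

\begin{proof}
By the product construction above we may take $d=2$. Let $k=\lfloor n/(7R)\rfloor$, $a=(R+1,1)$ and $b=e_1+2ka$, and write $z^\perp=(z_2,-z_1)$. Then $a,b$ is a basis of $\Z^2$, and $b\cdot a^\perp=-a\cdot b^\perp=1$. The polygons
\[
K=h\conv\{\pm ka\pm b\},\qquad L=h\conv\{\pm ka^\perp,\pm b^\perp\}
\]
are therefore polar with $\delta=kh^2\ge1/(14Rn)$. Their vertices are grid points, since $3k(R+1)+1\le7kR\le n$.

The grid points in $\inte K$ are the points $jha$ with $|j|<k$, and those in $\inte L$ are the points $jha^\perp$ with $|j|<k$. Up to sign and rotation by a right angle, the difference between a vertex and an interior grid point is thus $hja$ or $h(e_1+ja)$ with an integer $j\ge1$. Neither $ja$ nor $e_1+ja$ belongs to $S_R$, so Lemma \ref{L:polar} applies.
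\end{proof}

\section{Conclusions}

For the quadratic cost on cubic grids, the worst-case error of GenCol with a fixed stencil vanishes under mesh refinement if and only if $d=1$, or $d=2$ and the stencil is balanced. For fixed $d\ge3$, guaranteeing accuracy $\varepsilon$ on fine grids requires mutations of range of order $1/\varepsilon$, and this range suffices. The proofs use only stationarity, so the results apply to every method whose stopping test is optimality on the neighbourhood $N(\gamma)$.

Two questions remain open. The first is the rate of convergence in Theorem \ref{T:plane}, which by Theorem \ref{T:exact} is at best of first order. The second is whether, for $d\ge3$, some fixed stencil suffices when both domains are cubes and both densities are bounded above and below.

\end{document}
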